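# How Wide Must a Shared Representation Be under Generalized Online Label Shift?

Claude

*Autonomous unpublished manuscript*

## Abstract

Under online label shift with $K$ classes, one $K$-dimensional score, reweighted by the current label distribution, is optimal in every round. *Generalized online label shift* (GOLS) only assumes that the class-conditional distributions become stable after some invariant representation. Existing methods keep the same design: they share a representation and adapt its head. In this paper, we ask whether this design can match the 0–1 accuracy of the best invariant predictor of each round. The learner may use any representation of width $d$, invariant or not, and the best linear head for each round, but it must fix the representation before seeing that round.

For every $\varepsilon>0$ and infinitely many $K$, we construct i.i.d. streams in which each round has an exactly invariant predictor of accuracy at least $1-\varepsilon$, while width $K^{c_\varepsilon\log K}$ yields accuracy at most $\varepsilon$. We then study the worst-case ratio between the two accuracies, for prime $K$ and $d\ge K$. When the label shift treats all pairs of classes symmetrically, this ratio is $\widetilde\Theta(1+\min\{K^{1/3},\sqrt{K/\log d}\})$. The same formula holds without symmetry once $\log d\ge K^{1/3}$. The lower bounds use worst-case streams whose conditional shift is correlated with the label shift. The upper bounds show that good representations exist, and are not learning algorithms.

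**Keywords:** data stream; generalized label shift; invariant representation; lower bound

## 1 Introduction

Online label shift admits a simple adaptation rule. Since $\mathcal D_t(x\mid y)$ never changes, multiplying a fixed vector of class likelihoods by the current label distribution gives the Bayes classifier of every round [12, 15]. Qian et al. [11] carry this rule over to GOLS, where only $\mathcal D_t(\phi^\star(x)\mid y)$ is stable, for an unknown representation $\phi^\star$. They learn a shared representation from past rounds and reweight its head in the current round. Their benchmark has a separate head for each round, but one representation for the whole stream.

A stream can have many invariant representations, and the most useful one may depend on which classes are currently common. This suggests a stronger benchmark: *the best invariant predictor of each round*. Under ordinary label shift the two benchmarks coincide. We ask how close a shared representation can come to the stronger one under GOLS.

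To make the answer independent of any training method, we give the learner considerable power. It knows the distribution of environments, its representation need not be invariant, and it receives the best linear head in every round. Its only limits are the width $d$ and the requirement that the representation precede the current round.

Without invariance of the benchmark, a lower bound would be easy, since each round could read its own coordinate of the input. Our benchmark predictors must instead behave identically in *all* rounds, on all classes, including in the mistakes they make. This requirement is the main difficulty, and it also produces the exponent $1/3$.

**Contribution.** We prove three results for 0–1 accuracy.

- **Near-maximal regret.** For infinitely many $K$, some streams give every round a nearly perfect invariant predictor, while shared representations of up to quasi-polynomial width are nearly always wrong (Theorem 1). This covers prior reweighting on top of a network of any size.
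- **A matching pair of bounds.** For prime $K$, $d\ge K$ and pair-symmetric label shift, the worst-case accuracy ratio is $\widetilde\Theta(1+\min\{K^{1/3},\sqrt{K/\log d}\})$ (Corollary 1). Width $K$ is therefore as good, up to logarithms, as width $\exp(K^{1/3})$. Beyond that width the formula holds for all streams.
- **The width needed for small regret.** For large prime $K$, width $\exp(\Theta(K))$ is necessary and sufficient in the worst case to keep the per-round regret below a small constant (Corollary 2).

For asymmetric streams and $\log d<K^{1/3}$, our bounds on the ratio do not match.

## 2 Related Work

We discuss three lines of work and the techniques we borrow.

**Online Label Shift.** Prior reweighting goes back to Saerens et al. [12], and online adaptation was developed in [15, 2, 1]. Tachet des Combes et al. [13] introduced generalized label shift, and Wu et al. [14] and Qian et al. [11] studied its online form. The analysis in [11] concerns stationary points of a surrogate objective. We neither use nor contradict it. Our results limit how far its benchmark can be strengthened, whatever optimizer is used.

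**Limits of Invariant Representations.** Zhao et al. [16] show that aligning feature marginals forces error under label shift. Luo and Ren [10] show that invariance is insufficient without label correction. Lechner et al. [9] prove that, outside degenerate cases, one representation cannot both guarantee equalized odds and allow perfect accuracy for two labeling rules. Closest to our question, Bertschinger and Rauh [4] show that two channels on at least three states need not have a greatest common garbling. In our terms, a universally best invariant representation need not exist.

However, these obstacles arise from requiring the *learner's* representation to be invariant. Our lower bounds impose no such requirement, and they quantify the loss in terms of $K$ and $d$. We know of no earlier bounds of this kind.

**Sharing a Statistic across Tasks.** For two classes whose uncertainty sets are given by 2-alternating capacities, Huber and Strassen [8] find one statistic that is minimax at every threshold. Ben-David et al. [3] use counting to show that most concept classes have no low-dimensional linear embedding. Lemma 1 adapts that counting argument. Equalizing error rates by randomization, as in Lemma 2, follows Hardt et al. [7]. Theorem 3(a) uses the proportional-fairness argument known from voting [6], and Theorem 3(b) uses the standard exponential-race sampling trick.

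## 3 Problem Formulation

There are $K\ge2$ classes and a finite input space $\mathcal X$. An *environment* $(\mu,P)$ consists of a label distribution $\mu$ and class-conditional distributions $P=(P_y)_{y\in[K]}$. A *stream* draws one environment per round, independently, from a finitely supported distribution $\mathcal P_{\rm all}$. The components $\mu$ and $P$ may be dependent, as when a camera's location determines both the species and the background.

**Definition 1 (Invariant predictor).** A possibly randomized map $h:\mathcal X\to[K]$ is *invariant* if, for every $y$, the law of $h(x)$ under $x\sim P_y$ is the same in all environments of the stream. We write
$$a_y(h)=\Pr_{x\sim P_y}[h(x)=y],\qquad \mathrm{OPT}(\mu)=\max_{h\text{ invariant}}\langle\mu,a(h)\rangle,\qquad \mathrm{OPT}=\mathbb E[\mathrm{OPT}(\mu)].$$

Any head on an invariant representation is an invariant predictor, and any invariant predictor is itself an invariant representation. Thus $\mathrm{OPT}(\mu)$ is the best accuracy under $\mu$ among all representations that satisfy Assumption 1 of [11]. To make all maps deterministic, one can append an independent uniform coordinate to the input.

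Each round has two stages.

**(i) Choosing the Representation.** Using past rounds and $\mathcal P_{\rm all}$, the learner chooses a possibly randomized map $\phi:\mathcal X\to\mathbb R^d$.

**(ii) Adapting the Head.** The environment is revealed and the learner chooses a *linear head* $w$. It computes $K$ affine functions of $\phi(x)$ and predicts the class with the largest value, breaking ties by a fixed order.

The current environment is independent of the past, so the expected accuracy in each round is at most
$$\mathrm{ACC}_d=\sup_\phi\ \mathbb E_{(\mu,P)\sim\mathcal P_{\rm all}}\Big[\sup_w\ \Pr_{y\sim\mu,\,x\sim P_y}[w(\phi(x))=y]\Big].$$
Over $T$ rounds, the expected regret against the best invariant predictors is at least $T(\mathrm{OPT}-\mathrm{ACC}_d)$.

Reweighting a network's $K$ outputs, as in Eq. (3) of [11], is a special case with $d=K$, whatever the size of the network and whatever weights are used. Linearly combining the outputs of $N$ networks is a special case with $d=NK$. Under ordinary label shift, $\mathrm{ACC}_K=\mathrm{OPT}$.

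**Definition 2 (Pair symmetry).** A stream is *pair-symmetric* if the law of $\mu$ is preserved by a 2-transitive group of permutations of the classes. No symmetry is required of $P$.

Symmetric Dirichlet distributions, suitably discretized, and randomly permuted long-tailed profiles are examples.

## 4 Our Approach

In this section, we describe the construction behind both lower bounds. We first design inputs that narrow representations cannot use, and then show how to make the benchmark predictors exactly invariant.

### 4.1 Hiding the Label in a List

Fix a family $\mathcal S$ of $s$-element sets that covers $[K]$. Each round draws $S\in\mathcal S$ uniformly, and $\mu$ is uniform on $S$. Given $y\in S$, the input has one of three tagged types, with type probabilities independent of $(S,y)$.

- A **blank** input is $S$ alone.
- A **revealing** input is $(S,y)$.
- A **list** input is $(U,\mathcal A,c)$. Here $U$ is a random set of $n$ classes containing $y$. The family $\mathcal A\subseteq\mathcal S$ contains $S$, and each of its members contains $U$. The function $c:\mathcal A\to U$ is uniformly random subject to $c(S)=y$.

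For $y\notin S$, we copy $P_y$ from an environment whose support contains $y$. Invariance then only needs to be checked on pairs $(S,y)$ with $y\in S$.

We call the lists *balanced* if, for each possible $(U,\mathcal A)$, the probability $\Pr[U,\mathcal A\mid S,y]$ is the same for all $(S,y)\in\mathcal A\times U$. A balanced list stores an answer for each environment in $\mathcal A$ and gives no hint of which one will be needed.

**Lemma 1 (Lists cannot be compressed).** *If the lists are balanced, then for any width-$d$ representation and any linear heads $(w_S)_{S\in\mathcal S}$, the accuracy conditional on a list input with given $(U,\mathcal A)$ is at most*
$$\frac2n+\frac{d\ln(mK^2)}{m},\qquad m=|\mathcal A|.$$

### 4.2 Making Predictors Exactly Invariant

The benchmark predictor for $R\in\mathcal S$ reads $c(R)$ when $R\in\mathcal A$. Otherwise it predicts from $U\cap R$, which is usually $\{y\}$ when $y\in R$. Its error rates still depend on the environment, and the other input types remove this dependence. Blank inputs supply large corrections that do not depend on the label. Revealing inputs supply the small remainder.

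**Lemma 2 (Equalization).** *Let revealing inputs have probability $\delta>0$. Consider a predictor that is defined on the other inputs and may abstain. For $y\in S$, let $N_S(y,z)$ be the probability that the input is not revealing and the prediction is $z$. Suppose a table $\bar N$, independent of $S$, satisfies*
$$N_S(y,z)\le\bar N(y,z),\qquad \sum_z\big(\bar N(y,z)-N_S(y,z)\big)\le\delta$$
*for all $S$, all $y\in S$ and all $z$. Then there is an invariant predictor $h$ with $a_y(h)\ge\bar N(y,y)$ for all $y$.*

### 4.3 Choosing the Supports

The cost of equalization depends on which classes can appear together. For Theorem 1, the supports are the maximal isotropic subspaces of a symplectic space. A class outside $R$ can then appear with only a small fraction of $R$, so equalization is almost free. For Theorem 2, the supports form a large symmetric code. This gives exponentially many environments and the tight ratio, but most inputs must then be blank.

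## 5 Theoretical Guarantees

We begin with the additive gap, which can be almost as large as possible.

**Theorem 1 (Near-maximal regret).** *Let $q\ge16$ be a prime power, let $r\ge8$ be an integer, and let $K=(q^{2r}-1)/(q-1)$. There is a stream with $K$ classes such that*
$$\mathrm{OPT}(\mu)\ge1-\frac{2}{\sqrt q}\ \text{ in every round},\qquad \mathrm{ACC}_d\le\frac5{\sqrt q}\ \text{ for all } d\le K^{r/8}.$$

**Remark 1 (Consequences).** With $r=8$, every reweighting method that fixes its scores before the round has regret $(1-O(K^{-1/30}))T$. With $q$ fixed and $r$ growing, the theorem covers width $K^{(\log_qK)/16}$.

Next, we turn to the ratio between the two accuracies.

**Theorem 2 (Lower bound).** *There is an absolute constant $C$ with the following property. Let $K$ be prime, and let $d\ge1$ and $n\ge16$ be integers with*
$$K\ge Cn^2\big(n\ln n+\ln(dK)\big).$$
*Then some pair-symmetric stream with $K$ classes satisfies*
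$$\mathrm{OPT}(\mu)\ge\frac1{n\lceil2\log_2n\rceil}\ \text{ in every round},\qquad \mathrm{ACC}_d\le\frac6{n^2}.$$

**Theorem 3 (Upper bounds).**

*(a) Every stream satisfies $\mathrm{OPT}\le2\sqrt K\,\mathrm{ACC}_K$. For every integer $b\ge1$ and $d\ge K^{4b}$, it also satisfies*
$$\mathrm{OPT}\le\big(2+2\sqrt{K/b}\big)\mathrm{ACC}_d.$$

*(b) Every pair-symmetric stream satisfies*
$$\mathrm{OPT}\le13(1+\log_2K)^2K^{1/3}\,\mathrm{ACC}_K,$$
*and reweighting heads suffice for this bound.*

Below, $\widetilde\Theta$ hides powers of $\log K$.

**Corollary 1 (Price of sharing).** *For prime $K$ and $d\ge K$, the supremum of $\mathrm{OPT}/\mathrm{ACC}_d$ over pair-symmetric streams is*
$$\widetilde\Theta\Big(1+\min\big\{K^{1/3},\sqrt{K/\log d}\big\}\Big).$$
*If $\log d\ge K^{1/3}$, the supremum over all streams has the same order.*

**Corollary 2 (Width for small regret).** *There is an absolute $c>0$ such that, for all large primes $K$, some stream has $\mathrm{OPT}-\mathrm{ACC}_d>10^{-4}$ for all $d\le e^{cK}$. Conversely, for $\varepsilon\in(0,1]$, every stream has $\mathrm{OPT}-\mathrm{ACC}_d\le\varepsilon$ when $d\ge K(3/\varepsilon)^K$.*

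**Remark 2 (Origin of the cube root).** Suppose that a pair-symmetric stream has label distributions uniform on $s$ classes. Guessing gives accuracy $1/s$. Copying the predictor of an independent round gives at least $(s/K)\,\mathrm{OPT}$. Letting the invariant predictors vote gives at least $\mathrm{OPT}^2/2$, by Eq. (2) in Appendix A.5. The product of these three bounds is $\mathrm{OPT}^3/(2K)$. The voting bound also shows that the two accuracies in Theorem 2, roughly $1/n$ and $1/n^2$, are as far apart as such a stream allows, up to logarithms.

**Remark 3 (Scope).** Our hard streams have raw inputs that are wider than $d$. Their label distributions have zeros, but mixing them with the uniform distribution at weight $\varepsilon$ changes $\mathrm{OPT}$ and $\mathrm{ACC}_d$ by at most $\varepsilon$. The lower bounds do not cover a learner that changes its representation after seeing the current round.

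## 6 Conclusion

We studied whether a shared representation with an adaptive linear head can match the best invariant predictor of each round. Ordinary label shift needs width $K$ for this, whereas GOLS can require exponential width. Under pair symmetry, the worst-case loss is a factor of about $K^{1/3}$ over a very large range of widths. A guarantee against this benchmark therefore needs further assumptions, richer heads, or adaptation of the representation within the round. For asymmetric streams with $\log d<K^{1/3}$, we only place the ratio between $\widetilde\Omega(K^{1/3})$ and $\widetilde O(\sqrt{K/\log d})$, and its order remains open.

## A Proofs

This appendix proves the statements of Sections 4 and 5.

### A.1 Proof of Lemma 1

*Proof.* Condition on $(U,\mathcal A)$. By balance, all pairs $(c,S)\in U^{\mathcal A}\times\mathcal A$ are equally likely, and $y=c(S)$. Thus $c$ and $S$ are independent and uniform.

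For $v\in\mathbb R^d$, the vector $(w_R(v))_{R\in\mathcal A}$ is determined by the signs, in $\{-,0,+\}$, of $H=m\binom K2$ affine functions of $v$. Let $f(H,d)$ be the largest possible number of such sign vectors. A new hyperplane splits each face that it crosses into three, so
$$f(H,d)\le f(H-1,d)+2f(H-1,d-1),\qquad f(0,d)=f(H,0)=1.$$
It follows that
$$f(H,d)\le\sum_{i=0}^d2^i\binom Hi\le(2H+1)^d\le(mK^2)^d.$$

For a fixed prediction vector $p$, let $X_p=|\{R\in\mathcal A:p_R=c(R)\}|$. This is a sum of $m$ independent Bernoulli variables with means at most $1/n$, so $\mathbb E e^{X_p}\le e^{2m/n}$. By Jensen's inequality, maximizing over the attainable vectors gives
$$\mathbb E\max_pX_p\le\ln\sum_p\mathbb Ee^{X_p}\le d\ln(mK^2)+\frac{2m}n.$$
Whatever value $\phi$ takes, its accuracy given $c$ is at most $\max_pX_p/m$. This proves the lemma. □

### A.2 Proof of Lemma 2

*Proof.* On the revealing input $(S,y)$, predict $z$ with probability $(\bar N(y,z)-N_S(y,z))/\delta$, and otherwise abstain. These probabilities are nonnegative and sum to at most one. The overall probability of predicting $z$ is now $\bar N(y,z)$ in every environment. Hence the abstention probability is also independent of the environment. Replacing each abstention by a fixed class gives the required predictor. □

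### A.3 Proof of Theorem 1

*Proof.* **(i) The Stream.** Equip $\mathbb F_q^{2r}$ with a nondegenerate alternating form. The classes are its one-dimensional subspaces, called points. Two-dimensional subspaces are called lines. Let $\mathcal S$ consist of the $r$-dimensional totally isotropic subspaces, viewed as sets of $s=(q^r-1)/(q-1)$ points.

We use two standard facts [5, §9.4]. Every $R\in\mathcal S$ satisfies $R^\perp=R$. Every totally isotropic line lies in exactly $M=\prod_{i=1}^{r-2}(q^i+1)$ members of $\mathcal S$. Note also that a hyperplane of a member of $\mathcal S$ has $(s-1)/q$ points. Set
$$n=\lceil\sqrt q\rceil,\qquad \delta=\frac nq,\qquad m=q^{r(r-3)/2}\le\frac Mq,\qquad \rho=\frac{n-1}{s-1}.$$

The input is revealing with probability $\delta$, and is otherwise a list. Given $(S,y)$, make the following uniform choices:

1. a line $\ell$ with $y\in\ell\subseteq S$;
2. an $n$-subset $U\subseteq\ell$ containing $y$;
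3. a family $\mathcal A$ of $m$ members of $\mathcal S$ that contain $\ell$, with $S\in\mathcal A$.

The number of options at each step is constant, and $U$ determines $\ell$. Hence the lists are balanced. By symmetry, each $z\in S\setminus\{y\}$ lies in $U$ with probability $\rho$.

**(ii) The Benchmark.** Fix $R\in\mathcal S$. On a list input, its predictor returns $c(R)$ if $R\in\mathcal A$. If $\ell\not\subseteq R$, then $|U\cap R|\le1$, and it returns the point of $U\cap R$ when there is one. In all other cases it abstains. Let $A_S(y,z)$ be its probability of returning $z$, given a list input. We bound this by a table $\bar A$ that is independent of $S$ and vanishes for $z\notin R$.

*Case $y\in R$.* The prediction is $y$ unless $R\ne S$ and $\ell\subseteq R$. For $R\ne S$, the intersection $R\cap S$ lies in a hyperplane of $S$, so
$$\Pr[\ell\subseteq R]=\frac{|R\cap S|-1}{s-1}\le\frac1q.$$
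Predicting $z\ne y$ requires $z\in U$, $R\in\mathcal A\setminus\{S\}$ and $c(R)=z$. This has probability at most
$$\rho\cdot\frac{m-1}{M-1}\cdot\frac1n\le\frac1{q(s-1)}.$$
Set $\bar A(y,y)=1$, and $\bar A(y,z)=1/(q(s-1))$ for $z\in R\setminus\{y\}$. Then $A_S\le\bar A$ in row $y$, and the total deficit of that row is at most $2/q\le\delta$.

*Case $y\notin R$.* Predicting $z$ requires $z\in U\cap R$, and $U\subseteq S\subseteq y^\perp$. Set $\bar A(y,z)=\rho$ for $z\in R\cap y^\perp$, and zero elsewhere. Since $y\notin R^\perp$, the set $R\cap y^\perp$ is a hyperplane of $R$. The row of $\bar A$ therefore sums to $(n-1)/q\le\delta$, which bounds the deficit.

Apply Lemma 2 with $N_S=(1-\delta)A_S$ and $\bar N=(1-\delta)\bar A$. It gives an invariant predictor with accuracy at least $1-\delta$ on every class of $R$. Finally, $\delta\le1.25/\sqrt q$ because $q\ge16$.

**(iii) The Learner.** Since $K\le q^{2r}$, we have $d\le q^{r^2/4}$ and $mK^2\le q^{r^2}$. For $q\ge16$ and $r\ge8$, this gives
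$$\frac{d\ln(mK^2)}m\le r^2q^{\,1-r(r-6)/4}\le q^{-1/2}.$$
Counting all revealing inputs as correct, Lemma 1 yields $\mathrm{ACC}_d\le\delta+2/n+q^{-1/2}\le5/\sqrt q$. □

### A.4 Proof of Theorem 2

*Proof.* Identify the classes with $\mathbb F_K$, and set
$$s=\Big\lfloor\frac K{30n}\Big\rfloor,\qquad u=\Big\lceil\frac{3s^2}K\Big\rceil,\qquad k=\lceil2\log_2n\rceil<n,\qquad \rho=\frac{n-1}{s-1}.$$
For $C$ large enough, the hypothesis gives $s\ge n^2\ge16n$, $K/s\le60n$ and $u\ge K/(1200n^2)$. Also,
$$3u\le\frac{0.3s}n+3\le\frac{s-1}{2n}.$$

**(i) The Supports.** Draw $J=\lfloor2^{u/2}/(2K)\rfloor$ independent uniform $s$-sets $S_1,\dots,S_J$. Let $\sigma$ range over the affine bijections of $\mathbb F_K$. For $i\ne j$,
$$\Pr[|S_i\cap\sigma S_j|\ge3u]\le\binom s{3u}\Big(\frac sK\Big)^{3u}\le2^{-u}.$$

Now take $i=j$ and $\sigma\ne\mathrm{id}$. The map $\sigma$ has at most one fixed point. Its other pairs $(y,\sigma y)$ form cycles, so they split into three matchings, each with at most $K/2$ pairs. A given matching has at least $u$ pairs inside $S_i$ with probability at most
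$$\binom{\lfloor K/2\rfloor}u\Big(\frac sK\Big)^{2u}\le\Big(\frac e6\Big)^u\le2^{-u}.$$
Thus $|S_i\cap\sigma S_i|\le3u$ except with probability $3\cdot2^{-u}$.

A union bound over at most $J^2K^2$ triples $(i,j,\sigma)$ has total at most $3/4$. Fix an outcome on which all these intersection bounds hold, and let $\mathcal S=\{\sigma S_i\}$. The affine group is 2-transitive, so the resulting stream is pair-symmetric. For $C$ large enough,
$$|S\cap R|\le\frac{s-1}{2n}\ \text{ for distinct }S,R\in\mathcal S,\qquad |\mathcal S|\ge J\ge n(dK)^3(60en)^n.\tag{1}$$

**(ii) The Stream.** The input is a list with probability $1/n$, revealing with probability $1/n^2$, and blank with the remaining probability $\beta\ge1/2$. For a list, $U$ is a uniform $n$-subset of $S$ containing $y$, and $\mathcal A=\{R\in\mathcal S:U\subseteq R\}$. These lists are balanced. Each $z\in S\setminus\{y\}$ lies in $U$ with probability $\rho$.

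**(iii) The Benchmark.** Fix $R\in\mathcal S$. Its predictor follows the rules below, and abstains with all remaining probability.

- On a list with $U\subseteq R$, return $c(R)$ with probability $(1-\rho)/k$.
- On a list with $|U\cap R|\le k$, return each element of $U\cap R$ with probability $1/k$.
- On the blank input $S$, return each element of $R\setminus S$ with probability $\rho/(nk\beta)$. If $S=R$, do this for each element of $R$ instead.

The first two rules are disjoint because $k<n$. The third is valid because $s\rho\le n$ and $k\beta\ge1$. Define
$$\bar N(y,z)=\frac{\mathbf 1[z\in R]}{nk}\big(\mathbf 1[z=y]+\rho\,\mathbf 1[z\ne y]\big).$$

If $S=R$, the first and third rules give $N_S(y,z)=\bar N(y,z)$ for all $y\in S$ and all $z$.

Suppose $S\ne R$. Blank inputs give exactly $\bar N(y,z)$ for $z\in R\setminus S$. For $z\in R\cap S$, we have $\bar N(y,z)=\Pr[z\in U]/(nk)$. On a list, the predictor returns only elements of $U\cap R$, each with probability at most $1/k$, and with equality when $|U\cap R|\le k$. Hence $N_S\le\bar N$. By (1),
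$$\Pr[|U\cap R|>k]\le\binom{n-1}k(2n)^{-k}\le2^{-k}\le n^{-2}.$$
The total deficit in each row is therefore at most $\frac1n\cdot\frac nk\cdot n^{-2}\le n^{-2}$. Lemma 2 gives an invariant predictor with accuracy at least $1/(nk)$ on every class of $R$.

**(iv) The Learner.** Let $m_0=(dK)^3$. Given a list input, a particular $U$ has probability $|\mathcal A|/(|\mathcal S|\binom sn)$. By (1),
$$\Pr[|\mathcal A|<m_0]\le\frac{m_0\binom Kn}{|\mathcal S|\binom sn}\le\frac{m_0(eK/s)^n}{|\mathcal S|}\le\frac1n.$$
For $m\ge m_0$, we have $d\ln(mK^2)/m\le1/K\le1/n$. Lemma 1 thus bounds the accuracy on lists by $4/n$. On blank inputs, the label is uniform on $S$, so the accuracy is at most $1/s$. Altogether,
$$\mathrm{ACC}_d\le\frac1n\cdot\frac4n+\frac1{n^2}+\frac1s\le\frac6{n^2}.\qquad\square$$

### A.5 Proof of Theorem 3

*Proof of (a).* Invariance is a linear constraint on a randomized predictor. The set of attainable vectors $a(h)$ is therefore compact and convex. It contains the coordinate vectors, which come from constant predictors.

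Let $a^*=a(h^*)$ maximize $\prod_ya_y$ over this set. Then $a^*>0$, and first-order optimality gives $\sum_ya_y/a^*_y\le K$ for every attainable $a$. Fix $\mu$ and let $a$ attain $\mathrm{OPT}(\mu)$. For $\alpha>0$, the set $Y=\{y:a_y>\alpha a_y^*\}$ has at most $K/\alpha$ elements, and
$$\mathrm{OPT}(\mu)\le\alpha\langle\mu,a^*\rangle+\sum_{y\in Y}\mu_ya_y.$$

For the first claim, let $\phi$ be the one-hot encoding of $h^*(x)$. The identity head has accuracy $\langle\mu,a^*\rangle$, and a constant head has accuracy $\mu_{\max}=\max_y\mu_y$. Taking $\alpha=\sqrt K$ proves the claim.

For the second claim, consider all $v\in\{0,\dots,K\}^K$ with at most $b$ nonzero entries. For each, choose an invariant $h_v$ that maximizes $\langle v,a(h_v)\rangle$. Let $\phi$ concatenate the one-hot outputs of $h^*$ and all the $h_v$. Its width is at most $K(1+(K^2+1)^b)\le K^{4b}$. Let $V$ be the best accuracy under $\mu$ among these predictors and the constant ones. A linear head can select any of them.

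Round each $\mu_y$ down to a multiple $\mu'_y$ of $\mu_{\max}/K$. This removes total mass at most $\mu_{\max}\le V$. Split $Y$ into at most $\lceil K/(\alpha b)\rceil$ groups of size at most $b$. The restriction of $\mu'$ to a group $G$ is a multiple of one of our vectors $v$, so
$$\sum_{y\in G}\mu'_ya_y\le\sum_{y\in G}\mu'_ya_y(h_v)\le V.$$
Hence $\mathrm{OPT}(\mu)\le(\alpha+1+\lceil K/(\alpha b)\rceil)V$. Take $\alpha=\sqrt{K/b}$ and average over environments. □

*Proof of (b).* **(i) Reduction to One Scale.** For a set $S$ of classes, let $h_S$ be an invariant predictor that maximizes $\sum_{y\in S}a_y(h)$, and call the maximum $A(S)$. Put $L=1+\log_2K$.

Since $\mathrm{OPT}(\mu)\ge1/K$, classes with $\mu_y\le1/(2K^2)$ contribute at most half of $\mathrm{OPT}(\mu)$. The remaining classes lie in at most $2L$ level sets $\{y:2^{-j-1}<\mu_y\le2^{-j}\}$. The size of a nonempty level set lies in one of at most $L$ dyadic ranges $[s,2s)$.

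We can therefore fix $j$ and $s$ as follows. Let $S$ be the $j$-th level set of the random $\mu$, and let $\mathcal E$ be the event $s\le|S|<2s$. Then
$$2^{-j}\Pr[\mathcal E]\,A\ge\frac{\mathrm{OPT}}{4L^2},\qquad\text{where }A=\mathbb E[A(S)\mid\mathcal E].$$

From now on, condition on $\mathcal E$. For a learner with prediction $\hat y$, define
$$B=\mathbb E\sum_{y\in S}\Pr_{x\sim P_y}[\hat y=y].$$
Its overall accuracy is at least $2^{-j-1}\Pr[\mathcal E]B$. It suffices to achieve $B\ge A/(4K)^{1/3}$, because $8\cdot4^{1/3}<13$.

By pair symmetry, each class lies in $S$ with the same probability $p=\mathbb E|S|/K\ge s/K$. Each pair of distinct classes lies in $S$ with the same probability
$$p_2=\frac{\mathbb E[|S|(|S|-1)]}{K(K-1)}\le\frac{2sp}K.$$
Let $S'$ be an independent copy of $S$. We give three learners of width $K$, all with reweighting heads.

**(ii) Guessing.** Use constant scores and put all the weight on one class of $S$. This gives $B_1=1$.

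**(iii) Copying.** Use the one-hot output of $h_{S'}$ with equal weights. By invariance and independence,
$$B_2\ge\mathbb E\sum_{y\in S\cap S'}a_y(h_{S'})=pA\ge\frac{sA}K.$$

**(iv) Voting.** Define $g_z(x)=\Pr[h_{S'}(x)=z\mid z\in S']\in[0,1]$. Then $\sum_zg_z(x)\le1/p$ for every $x$.

By invariance, $F(y,z)=\mathbb E_{x\sim P_y}g_z(x)$ is the same in all environments. The correlation between $P$ and $S$ thus has no effect on $F$, and
$$\mathbb E\sum_{y\in S}F(y,y)=p\sum_yF(y,y)=A,\qquad \sum_{y,z}F(y,z)\le\frac Kp.$$

Let $\phi_z(x)=g_z(x)/\xi_z$, where the $\xi_z$ are independent standard exponential variables, and use the weights $\mathbf 1[z\in S]$. Write $G(x)=\sum_{z\in S}g_z(x)$. When $G(x)>0$, the learner predicts $y\in S$ with probability $g_y(x)/G(x)$. The Cauchy–Schwarz inequality and $g_y\le1$ give
$$A^2\le B_3\cdot\mathbb E\sum_{y\in S}\mathbb E_{x\sim P_y}[g_y(x)G(x)]\le B_3\cdot\mathbb E\sum_{y,z\in S}F(y,z)\le B_3\Big(A+\frac{p_2K}p\Big).\tag{2}$$
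Since $A\le2s$ and $p_2K/p\le2s$, we obtain $B_3\ge A^2/(4s)$.

Finally, $B_1B_2B_3\ge A^3/(4K)$, so one of the three learners has $B\ge A/(4K)^{1/3}$. □

If every $\mu$ is uniform on exactly $s$ classes, take $S$ to be its support. Then $A=s\,\mathrm{OPT}\le s$ and $p_2K/p\le s$, so (2) gives the bound $B_3/s\ge\mathrm{OPT}^2/2$ used in Remark 2.

### A.6 Proof of Corollary 1

*Proof.* For the lower bound, apply Theorem 2 with
$$n=\Big\lfloor c_0\min\big\{(K/\ln K)^{1/3},\sqrt{K/\ln d}\big\}\Big\rfloor,$$
where $c_0$ is a small absolute constant. If $n\ge16$, the ratio is at least $n/(6\lceil2\log_2n\rceil)$. If $n<16$, the claimed order is polylogarithmic in $K$, and a noiseless stream with uniform labels has ratio one.

For the upper bound, Theorem 3(a) gives $O(1+\sqrt{K\log K/\log d})$ on all streams. Use its first claim when $d<K^4$, and $b=\lfloor\frac14\log_Kd\rfloor$ otherwise. Theorem 3(b) gives $\widetilde O(K^{1/3})$ on pair-symmetric streams. When $\log d\ge K^{1/3}$, the minimum in the statement equals $\sqrt{K/\log d}$, so part (a) alone suffices. □

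### A.7 Proof of Corollary 2

*Proof.* Apply Theorem 2 with $n=256$ and width $\lfloor e^{cK}\rfloor$. Its hypothesis holds for a small absolute $c$ and all large primes $K$. The gap is at least $1/4096-6/65536>10^{-4}$, and $\mathrm{ACC}_d$ is nondecreasing in $d$.

Conversely, the simplex has an $\varepsilon$-net in the $\ell_1$ norm with at most $(3/\varepsilon)^K$ points. Concatenate the one-hot outputs of an optimal invariant predictor for each net point. Given $\mu$, select the predictor of a nearest net point $\mu'$. If $a$ and $a'$ are the optimal accuracy vectors for $\mu$ and $\mu'$, then
$$\langle\mu,a-a'\rangle\le\langle\mu-\mu',a-a'\rangle\le\varepsilon.\qquad\square$$
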